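\documentclass[abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{ex}{Example}
\newtheorem*{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sparse Fast Polynomial Transforms for Vectors with Block Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a vector $x\in\RR^N$ that is approximately supported on $b$ blocks of length $m$ from few entries of $Ux$. Here $U$ is an arbitrary discrete orthogonal polynomial transform or its inverse. Suppose that some algorithm, however slow, attains an $\ell_2/\ell_2$ error bound with constant $C$ and a small additive term $\delta\|x\|$ from $S$ samples. We show that a randomized algorithm then attains the constant $(1+\eps)C$ with $\Ot(bS)$ samples and $\Ot(b^2S)$ arithmetic operations, using precomputed tables of size $\Ot(N^2/m)$. The symbol $\Ot$ hides powers of $C/\eps$ and of $\log(N\Delta/\delta)$, where $1/\Delta$ is the smallest relative distance between two nodes of the transform.

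For one block the runtime thus matches the optimal number of samples up to these factors. It is $\Ot(m)$ for Jacobi transforms with parameters $\ge-1/2$, and $\Ot(m^2)$ for the Hermite transform and for Laguerre transforms with parameter $\ge0$. Taking $m=1$ yields noise-robust sublinear algorithms for these transforms and arbitrary sparse vectors, with no separation condition on the support.
\end{abstract}
\textbf{Keywords.}\quad discrete polynomial transform, sparse fast DCT, block support, sublinear algorithm, Hermite transform, butterfly factorization
\newline
\textbf{AMS Subject Classification.}\quad 65T50, 42C05, 65Y20, 68W20

\section{Introduction}

A vector with few significant entries can be computed from its discrete Fourier transform much faster than by an FFT. For $k$ significant entries, randomized methods need $k\log^{\OO(1)}N$ operations and tolerate arbitrary noise, see \cite{HIKP}. Supports consisting of blocks have been treated deterministically in \cite{PW,BZI} and with adaptive random sampling in \cite{CKSZ}. Bittens and Plonka \cite{BP1} carried this program over to the discrete cosine transform (DCT). Under a non-cancellation condition they recover a vector supported on one block of unknown length $m$ from exact data with $\OO(m\log m\log\frac{2N}{m})$ operations, see also \cite{BP2}. Their method works with periodizations of the vector and hence depends on the close relation between the DCT and the Fourier transform.

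The DCT is the transform attached to the Chebyshev polynomials. Every family of orthogonal polynomials has such a transform, and each of them can be applied in $\OO(N\log^2N)$ operations after precomputation \cite{DHR}. It is therefore natural to ask which of them have a \emph{sparse} fast algorithm, and at what cost.

Much less is known about this question. Recovery by $\ell_1$-minimization \cite{RW} uses few samples but does not run in sublinear time. Sparse Legendre expansions have been treated by a reduction to the Fourier case \cite{HIK}. Generalized Prony methods \cite{SP} cover many families, but their guarantees concern exact data. The closest result is due to Gilbert, Gu, R\'e, Rudra and Wootters \cite{GGRRW}. After a precomputation of polynomial cost, they recover approximately $k$-sparse vectors from a Jacobi transform in $(k\log N)^{\OO(1)}$ time, provided that the significant entries are far apart. This condition rules out block supports. They leave its removal open, and they note that their method does not apply to Hermite and Laguerre polynomials.

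We show that the only obstacle to a sparse fast polynomial transform is the number of samples, as long as the nodes are not extremely clustered. Any noise-robust method that uses few samples can be replaced by one that also uses few operations, after a precomputation as in \cite{GGRRW}. For one block only logarithmic factors and an arbitrarily small factor in the error are lost. In particular, we remove both restrictions of \cite{GGRRW} just mentioned. For the DCT itself our bounds do not improve on what follows from \cite{HIKP}.

\subsection{Notation and Problem Statement}

Let $N\ge2$, $[N]\coloneqq\{0,\dots,N-1\}$ and $D\coloneqq\lceil\log_2N\rceil$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For $H\subset[N]$ let $P_H$ be the projector onto the coordinates in $H$, and let $x_H\coloneqq P_Hx$. The submatrix of $U$ with rows in $B$ and columns in $H$ is $U_{B,H}$.

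Let $T\in\RR^{N\times N}$ be symmetric and tridiagonal with positive off-diagonal entries. It encodes the three-term recurrence of orthonormal polynomials $p_0,p_1,\dots$, and its eigenvalues $\lambda_0>\dots>\lambda_{N-1}$ are the \emph{nodes} of the Gauss quadrature rule, whose weights we denote by $\omega_l$. The matrix
\[
 Q\coloneqq\bigl(\sqrt{\omega_l}\,p_n(\lambda_l)\bigr)_{n,l=0}^{N-1}
\]
is orthogonal, and $T=Q\diag(\lambda_l)Q^T$. We call both $U=Q$ and $U=Q^T$ a \emph{polynomial transform}. Its \emph{spread} is
\[
 \Delta\coloneqq\frac{\lambda_0-\lambda_{N-1}}{\min_l(\lambda_l-\lambda_{l+1})}.
\]
For the Chebyshev polynomials, $Q$ is the cosine matrix of type II.

Let $b,m\ge1$ be given with $bm\le N$. A \emph{$(b,m)$-set} is a union of $b$ intervals in $[N]$, each of length at most $m$. We set
\[
 \sigma(x)\coloneqq\min\bigl\{\|x-x_H\|: H\text{ is a $(b,m)$-set}\bigr\}.
\]
The case $b=1$ describes one-block supports, where a block that wraps around the boundary counts as two. The case $m=1$ describes arbitrary $b$-sparse vectors. Given access to the entries of $y=Ux$, called \emph{samples}, we want to list the nonzero entries of a vector $\xt$ with
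\begin{equation}\label{eq:goal}
 \|x-\xt\|\le C\,\sigma(x)+\delta\|x\|.
\end{equation}
Since $x$ is arbitrary and $U$ is orthogonal, this includes arbitrary noise in the samples.

Let $S^*=S^*(U,b,m,C,\delta)$ be the smallest number of samples with which some randomized algorithm achieves \eqref{eq:goal} with probability at least $2/3$ for every $x\in\RR^N$. This algorithm may choose its samples adaptively, and its runtime is not restricted.

We charge unit cost for a real arithmetic operation, a comparison, a table look-up and a uniform random number. Drawing from a stored distribution on $[N]$ then costs $\OO(\log N)$. The symbol $\Ot$ hides a fixed polynomial in $C/\eps$ and $\log(N\Delta/\delta)$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $U$ be any polynomial transform, $bm\le N$, $C\ge1$, $0<\eps\le1$ and $0<\delta\le\eps/4$. There are tables of size $\Ot(N^2/m)$, independent of $x$, with which Algorithm \ref{alg:main} returns a vector $\xt$ satisfying
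\[
 \|x-\xt\|\le(1+\eps)C\,\sigma(x)+\delta\|x\|
\]
with probability at least $2/3$ for every $x\in\RR^N$. It uses $\Ot(bS^*)$ samples and $\Ot(b^2S^*)$ operations. Moreover, $bm=\Ot(S^*)$, so the runtime is always $\Ot\bigl((S^*)^3\bigr)$.
\end{thm}

The tables are computed in polynomial time from $U$ and a vector of sampling weights. In Theorem \ref{thm:main} these weights are taken from an optimal algorithm. For the following transforms we give them explicitly. Here $\Delta=N^{\OO(1)}$, the constant in \eqref{eq:goal} is $1+\eps$, and both $U=Q$ and $U=Q^T$ are allowed.
\begin{center}
\begin{tabular}{lcc}\toprule
Transform & Samples & Operations\\ \midrule
Jacobi, fixed parameters $\ge-1/2$ & $\Ot(b^2m)$ & $\Ot(b^3m)$\\
Karhunen--Lo\`eve, covariance $(\varrho^{|i-j|})$, $0<\varrho<1$ & $\Ot(b^2m)$ & $\Ot(b^3m)$\\
Hermite; Laguerre, fixed parameter $\ge0$ & $\Ot(b^3m^2)$ & $\Ot(b^4m^2)$\\ \bottomrule
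\end{tabular}
\end{center}
For $U=Q$ and $m\le N^{1/3}$, the exponent of $m$ in the last row cannot be lowered.

\subsection{Outline of the Paper}

In Section \ref{sec:weights} we show that every robust algorithm yields a weighted uncertainty principle for $U$. The argument resembles the null space arguments in \cite{CDD}. Section \ref{sec:rank} provides the substitute for periodization: restricting $x$ to an interval and restricting $Ux$ to an interval commute up to a matrix of small numerical rank. The proof uses rational approximation of the sign function \cite{New}, which was applied to spectral projectors of banded matrices in the same way in \cite{KS}.

From this property we derive two procedures in Section \ref{sec:proc}. The first is a butterfly factorization in the sense of \cite{MB,OWR}, with partitions adapted to $U$. The second estimates the energy of a vector on given intervals. In Section \ref{sec:alg} we combine them with the tree search of \cite{GL,KM} and prove Theorem \ref{thm:main}. Driving such a search by length-squared sampling is an idea used for Fourier transforms in \cite{SV}. The classical transforms are treated in Section \ref{sec:classical}.

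\section{Sampling Weights via the Zero Vector}\label{sec:weights}

For $w\in\RR^N_{\ge0}$ and $B\subset[N]$ we write $w(B)\coloneqq\sum_{j\in B}w_j$ and $W\coloneqq w([N])$.

\begin{defn}
Let $C\ge1$ and $\theta\coloneqq\sqrt{1-C^{-2}}$. A vector $w\in\RR^N_{\ge0}$ is \emph{$C$-admissible} if
\begin{equation}\label{eq:adm}
 \|U_{B,H}\|\le\theta\qquad\text{for all $(b,m)$-sets $H$ and all $B$ with $w(B)\le1$.}
\end{equation}
\end{defn}

Thus the transform of a vector with block support cannot be concentrated on a set of small weight. Since $\theta<1$, every admissible vector has $W>1$.

\begin{lem}\label{lem:necessary}
For $C\ge1$ and $0\le\delta<1$ there is a $\frac{C}{1-\delta}$-admissible vector $w$ with $W\le4S^*(U,b,m,C,\delta)$.
\end{lem}
\begin{proof}
Take an algorithm that uses $S^*$ samples. Let $w_j$ be four times the probability that it reads the $j$th sample when $x=0$. Then $W\le4S^*$. By \eqref{eq:goal}, the output for $x=0$ is $0$ with probability at least $2/3$.

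Let $w(B)\le1$, and let $x$ be any vector for which $Ux$ is supported in $B$. With probability at least $3/4$ the run on the zero vector reads no sample in $B$. In that case the run on $x$ with the same random choices is identical to it. Hence the output for $x$ is $0$ with probability at least $5/12>1/3$, and so $\xt=0$ must satisfy \eqref{eq:goal}. For every $(b,m)$-set $H$ we obtain $(1-\delta)\|x\|\le C\|x-x_H\|$, that is,
\[
 \|P_HU^T(Ux)\|^2=\|x_H\|^2\le\Bigl(1-\frac{(1-\delta)^2}{C^2}\Bigr)\|Ux\|^2 .
\]
As $Ux$ is an arbitrary vector supported in $B$, this proves the claim.
\end{proof}

Admissible vectors can also be obtained from bounds on the entries of $U$.

\begin{lem}\label{lem:sufficient}
Let $C>1$.
\begin{enumerate}
\item[i)] If $U_{j,n}^2\le M/N$ for all $j,n$, there is a $C$-admissible $w$ with $W=Mbm/\theta^2$.
\item[ii)] Suppose that there are numbers $\pi_j>0$ with $\sum_j\pi_j\le M$ and $\sum_jU_{j,n}^4/\pi_j\le M$ for all $n$. Then there is a $C$-admissible $w$ with $W\le(Mbm/\theta^2)^2$.
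\end{enumerate}
\end{lem}
\begin{proof}
In i) set $w_j\coloneqq Mbm/(\theta^2N)$. Then $\|U_{B,H}\|_F^2\le\theta^2w(B)$. In ii) set $w_j\coloneqq M(bm)^2\pi_j/\theta^4$. The Cauchy--Schwarz inequality, applied to each column, gives $\|U_{B,H}\|_F^2\le bm\bigl(M\sum_{j\in B}\pi_j\bigr)^{1/2}=\theta^2\sqrt{w(B)}$.
\end{proof}

\begin{ex}
For the DCT-II, part i) applies with $M=2$. On the other hand, let $T$ have distinct diagonal entries and very small off-diagonal entries. Then every row of $U$ contains an entry of modulus greater than $\theta$, and \eqref{eq:adm} forces $w_j>1$ for all $j$. By Lemma \ref{lem:necessary}, such a transform has no robust sublinear algorithm even for $b=m=1$.
\end{ex}

\section{Rank Properties of the Transform Matrices}\label{sec:rank}

For an interval $I\subset[N]$ we define the orthogonal projector $K_I\coloneqq UP_IU^T$. It expresses the energy of $x$ on $I$ in terms of the samples, since $\|x_I\|^2=y^TK_Iy$. For $0<\eta<1$ let
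\begin{equation}\label{eq:r}
 r\coloneqq8\,\lceil\log_2(2\Delta)\rceil\,\lceil\log_3(3/\eta)\rceil .
\end{equation}
We write $[X,Y]\coloneqq XY-YX$. The next lemma is the only place in the proof of Theorem \ref{thm:main} where the three-term recurrence is used.

\begin{lem}\label{lem:comm}
For all intervals $I,J\subset[N]$, the matrix $[P_J,K_I]$ has at most $r$ singular values greater than $\eta$.
\end{lem}
\begin{proof}
1. If $U=Q$, then $K_I$ is a spectral projector of $T$. If $U=Q^T$, then $U^T[P_J,K_I]U=[QP_JQ^T,P_I]$. In both cases it suffices to consider $[P,\Pi]$, where $P$ is the coordinate projector of an interval and $\Pi$ is the spectral projector of $T$ for a set of consecutive eigenvalues. Such a $\Pi$ is a difference of two projectors $\Pi_l$ belonging to $\{\lambda_0,\dots,\lambda_l\}$, $-1\le l\le N-1$. We show that $[P,\Pi_l]$ is within $\eta/2$ of a matrix of rank at most $r/2$. The cases $l=-1$ and $l=N-1$ are trivial.

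2. Set $T'\coloneqq\bigl(2T-(\lambda_l+\lambda_{l+1})\,\mathrm{Id}\bigr)/\min_i(\lambda_i-\lambda_{i+1})$. The eigenvalues of $T'$ have modulus in $[1,2\Delta]$, and $\Pi_l$ belongs to the positive ones. With $n\coloneqq\lceil\log_2(2\Delta)\rceil$ and $h\coloneqq\lceil\log_3(3/\eta)\rceil$ define
\[
 f(t)\coloneqq\prod_{i=0}^{n-1}(t+2^i)^h,\qquad g(t)\coloneqq f(t)+f(-t),\qquad\varphi\coloneqq f/g .
\]
For $t\in[1,2^n]$ all quotients $|t-2^i|/(t+2^i)$ are at most $1$, and one of them is at most $1/3$. Hence $|f(-t)|\le3^{-h}f(t)$, so that $g(\pm t)\ne0$ and
\[
 |\varphi(-t)|=|1-\varphi(t)|\le\tfrac32\,3^{-h}\le\eta/2 .
\]
Therefore $\|\Pi_l-\varphi(T')\|\le\eta/2$. For any $X$ we have $\|[P,X]\|=\frac12\|[2P-\mathrm{Id},X]\|\le\|X\|$. Thus $[P,\Pi_l]$ is within $\eta/2$ of $[P,\varphi(T')]$.

3. Since $T'$ is tridiagonal, $[P,T']$ has at most four nonzero entries. Let $\mathcal V$ be the sum of the ranges of $(T')^i[P,T']$ for $0\le i<nh$, so that $\dim\mathcal V\le4nh=r/2$. The identity $[P,(T')^k]=\sum_{i<k}(T')^i[P,T'](T')^{k-1-i}$ shows that $[P,f(T')]$ and $[P,g(T')]$ map into $\mathcal V$. Finally,
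\[
 g(T')\,[P,\varphi(T')]\,g(T')=[P,f(T')]\,g(T')-[P,g(T')]\,f(T'),
\]
and $g(T')$ is invertible. Hence $[P,\varphi(T')]$ has rank at most $r/2$.
\end{proof}

\begin{lem}\label{lem:blocks}
Let $I,J\subset[N]$ be intervals.
\begin{enumerate}
\item[i)] If $J'\cap J=\emptyset$, then $P_JK_IP_{J'}$ has at most $r$ singular values greater than $\eta$.
\item[ii)] If $\|U_{J,I}\|_F\le1$, then $U_{J,I}$ has at most $r+1$ singular values greater than $\sqrt2\,\eta$.
\item[iii)] If $\|U_{J,I}\|\le\theta$ and $\eta\le1/(C\sqrt N)$, then $\|U_{J,I}\|_F^2\le r+1$.
\end{enumerate}
\end{lem}
\begin{proof}
Part i) follows from $P_JK_IP_{J'}=P_J[P_J,K_I]P_{J'}$. The nonzero eigenvalues of $A\coloneqq P_JK_IP_J$ are the squared nonzero singular values of $U_{J,I}$. From $K_I^2=K_I$ we get
\[
 A-A^2=(P_JK_IP_{[N]\setminus J})(P_JK_IP_{[N]\setminus J})^T .
\]
By i), all but at most $r$ eigenvalues $a$ of $A$ satisfy $a(1-a)\le\eta^2$.

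In ii), at most one eigenvalue exceeds $1/2$, and every $a\in(2\eta^2,1/2]$ is one of the $r$ exceptions. In iii), all eigenvalues satisfy $1-a\ge C^{-2}$. The non-exceptional ones are therefore at most $C^2\eta^2\le1/N$, and the trace of $A$ is at most $r+1$.
\end{proof}

As a first consequence, the total weight cannot be much smaller than the size of the support.

\begin{lem}\label{lem:dim}
If $w$ is $C$-admissible and $\eta\le1/(C\sqrt N)$, then $bm\le(2W+1)(r+1)$.
\end{lem}
\begin{proof}
Start with the partition of $[N]$ into singletons, and merge two adjacent parts as long as this gives a part of weight at most $1$. In the end any two adjacent parts have total weight greater than $1$, so there are at most $2W+1$ parts. Let $I$ be an interval of length $bm$. Each part $J$ is a singleton or has $w(J)\le1$, so $\|U_{J,I}\|_F^2\le r+1$ by \eqref{eq:adm} and Lemma \ref{lem:blocks} iii). These squared norms add up to $bm$.
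\end{proof}

\section{Sparse Transform Procedures}\label{sec:proc}

In this section and the next we fix $C\ge1$, $0<\eps\le1$, $0<\delta\le1/2$ and a $C$-admissible vector $w$. We use the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
 \gamma\coloneqq\frac{\eps}{8C^2},\qquad\kappa\coloneqq\frac{\gamma^2}{4},\qquad\zeta\coloneqq\frac{\kappa^2}{16},\qquad\tau\coloneqq\frac{\gamma^2}{32D},\\
 \eta\coloneqq\frac{\zeta\delta}{6N^3},\qquad R\coloneqq\Bigl\lceil\frac{\ln(1/\delta)}{4\zeta}\Bigr\rceil,\qquad\beta\coloneqq\frac{1}{3R(D+2)},
\end{gathered}
\end{equation}
and $r$ as in \eqref{eq:r}. Here $R$ will be the number of iterations and $\beta$ the failure probability of one random step. The numbers $r$, $R$, $1/\zeta$, $1/\tau$ and $1/\beta$ are all $\Ot(1)$, and $bm=\Ot(W)$ by Lemma \ref{lem:dim}.

For $0\le h\le D$, the \emph{dyadic intervals of level $h$} are the nonempty sets $[k2^hm,(k+1)2^hm)\cap[N]$ with $k\ge0$ an integer. Those of level $0$ are called \emph{cells}. There are $\OO(N/m+D)$ dyadic intervals in total, and a $(b,m)$-set meets at most $2b$ of them on each level.

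\subsection{A Procedure for Known Blocks}

We first show that the columns of $U$ belonging to one cell can be applied quickly at arbitrary sample positions.

\begin{thm}\label{thm:butterfly}
There is a matrix $\Ut\in\RR^{N\times N}$ with columns of norm at most $1$ and $\|U-\Ut\|\le\zeta\delta/3$ such that, given tables of size $\Ot(N^2/m)$, the following holds for every cell $I$.
\begin{enumerate}
\item[i)] Given $x_I$, after $\Ot(m)$ operations each entry of $\Ut x_I$ can be computed in $\Ot(1)$ operations.
\item[ii)] If $v$ has $t$ nonzero entries, then $(\Ut^Tv)_I$ can be computed in $\Ot(t+m)$ operations.
\end{enumerate}
\end{thm}
\begin{proof}
1. Bisect $I$ recursively into singletons, and let $U_{I'}\coloneqq U_{[N],I'}$ for a node $I'$ of this tree. To each node we attach a partition of $[N]$ into intervals $J$ with $\|U_{J,I'}\|_F\le1$. At the root we start from the singletons, and at any other node from the partition of its parent. We then merge adjacent parts as long as the bound is preserved. Since $\|U_{I'}\|_F^2=|I'|$, at most $2|I'|$ parts remain.

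For each part $J$ take the left singular vectors of $U_{J,I'}$ with singular value greater than $\sqrt2\eta$, extended by zero. Let $V_{I'}$ have all these vectors as its columns. They are orthonormal, and by Lemma \ref{lem:blocks} ii) at most $r+1$ of them belong to each part. As there are at most $N$ parts, every column $u$ of $U_{I'}$ satisfies
\begin{equation}\label{eq:proj}
 \|u-V_{I'}V_{I'}^Tu\|\le\sqrt{2N}\,\eta .
\end{equation}

2. For a leaf set $G_{I'}\coloneqq V_{I'}^TU_{I'}$. For a node with children $I_0,I_1$ set
\[
 G_{I'}\coloneqq\bigl((V_{I'}^TV_{I_0})\,G_{I_0},\ (V_{I'}^TV_{I_1})\,G_{I_1}\bigr).
\]
We define the columns of $\Ut$ in $I$ to be $V_IG_I$. Each of them arises from the corresponding column $u$ of $U$ by applying the orthogonal projectors $V_{I'}V_{I'}^T$ along a path of at most $D+1\le N$ nodes. Its norm is therefore at most $1$, and its distance from $u$ is at most the sum of the errors \eqref{eq:proj} along the path. Hence $\|U-\Ut\|_F\le\sqrt2N^2\eta\le\zeta\delta/3$.

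3. Each part of $I'$ lies in exactly one part of a child. Thus $V_{I'}^TV_{I_0}$ and $V_{I'}^TV_{I_1}$ each have at most $2|I'|(r+1)^2$ nonzero entries. We store these matrices, the matrices $G_{I'}$ of the leaves, and $V_I$. This takes $\Ot(N)$ numbers per cell. Then $G_I$ and $G_I^T$ can be applied in $\OO(r^2m\log(2m))$ operations. Both claims follow, because each row of $V_I$ has at most $r+1$ nonzero entries.
\end{proof}

Entries on known cells can now be estimated by standard importance sampling, cf.\ \cite{DKM}.

\begin{lem}\label{lem:estimate}
Let $L$ be a union of $q$ cells and $e\in\RR^N$. From $\Ot(qm)$ entries of $e$ and with $\Ot(q^2m)$ further operations we can compute a vector $a$ supported in $L$ such that $\|a-(U^Te)_L\|\le\zeta\|e\|$ with probability at least $1-\beta$.
\end{lem}
\begin{proof}
We may assume $q\ge1$. Let $u_j^T$ be the $j$th row of $\Ut P_L$. Draw $t\coloneqq\lceil4|L|/(\zeta^2\beta)\rceil$ independent indices $j$ with probabilities $\pi_j\coloneqq\|u_j\|^2/\|\Ut P_L\|_F^2$. This distribution is a mixture of one stored distribution per cell. Let $a$ be the mean of the vectors $e_ju_j/\pi_j$, computed by Theorem \ref{thm:butterfly} ii). Then $\EE a=(\Ut^Te)_L$ and
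\[
 \EE\|a-\EE a\|^2\le\|\Ut P_L\|_F^2\,\|e\|^2/t\le\zeta^2\beta\|e\|^2/4 .
\]
Markov's inequality and $\|U-\Ut\|\le\zeta/2$ give the claim.
\end{proof}

\subsection{A Procedure for Interval Energies}

To find the blocks we need the quadratic forms $v^TK_Iv$ for long intervals $I$ as well. The cost of the next procedure does not depend on the length of $I$.

Bisect $[N]$ recursively into singletons, which gives a tree of depth $D$. For a node $J$ other than the root let $J'$ be its sibling. Then
\[
 K_I=\diag\bigl((K_I)_{j,j}\bigr)+\sum_JP_JK_IP_{J'} .
\]
For each dyadic interval $I$ we truncate the singular value decompositions of these blocks and obtain
\[
 \Kt_I\coloneqq\diag\bigl((K_I)_{j,j}\bigr)+\sum_J\sum_{i=1}^rf^{I,J,i}\,(g^{I,J,i})^T .
\]
Here $f^{I,J,i}$ is supported in $J$ and has norm at most $1$, and $g^{I,J,i}$ is a unit vector supported in $J'$. Small blocks are padded with terms in which $f^{I,J,i}=0$. Blocks of equal depth occupy disjoint rows and disjoint columns, so Lemma \ref{lem:blocks} i) yields
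\begin{equation}\label{eq:Kt}
 \|K_I-\Kt_I\|\le D\eta .
\end{equation}
We store the diagonals, the vectors, and the distributions given by the squared entries of the $g^{I,J,i}$. These tables have size $\Ot(N^2/m)$.

\begin{thm}\label{thm:energy}
Let $\mathcal I$ be a family of $q$ pairwise disjoint dyadic intervals, and let $v\in\RR^N$ satisfy $v_j^2\le w_j$ for all $j$. From $\Ot(qW+q^2)$ entries of $v$ and with $\Ot(qW+q^3)$ further operations we can compute numbers $E_I$, $I\in\mathcal I$, with the following property. If $\|v\|\le1$, then with probability at least $1-\beta$
\[
 \sum_{I\in\mathcal I}\bigl|E_I-\|(U^Tv)_I\|^2\bigr|\le\tau .
\]
\end{thm}
\begin{proof}
1. Set $s\coloneqq\lceil64q/(\tau\beta)^2\rceil$ and $t\coloneqq qr^2D^2$. We first estimate the entries $(\Kt_Iv)_j$ for a fixed $j$ and all $I\in\mathcal I$ at once. For each of the at most $D$ non-root nodes $J$ containing $j$, draw $t$ independent indices $k$ with probabilities
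\[
 \pi^J_k\coloneqq\frac1{qr}\sum_{I\in\mathcal I}\sum_{i=1}^r\bigl(g^{I,J,i}_k\bigr)^2 .
\]
Let $c^{I,J,i}$ be the mean of the numbers $g_k^{I,J,i}v_k/\pi_k^J$. Its expectation is $\langle g^{I,J,i},v\rangle$, its distribution does not depend on $j\in J$, and
\[
 \sum_{I\in\mathcal I}\sum_{i=1}^r\Var c^{I,J,i}\le\frac{qr}{t}\,\|v_{J'}\|^2 .
\]
Hence
\[
 Y_{I,j}\coloneqq(K_I)_{j,j}\,v_j+\sum_{J\ni j}\sum_{i=1}^rf_j^{I,J,i}\,c^{I,J,i}
\]
has expectation $(\Kt_Iv)_j$. Computing it for all $I$ takes $\Ot(q)$ entries of $v$ and $\Ot(q^2)$ operations.

2. A \emph{trial} draws $j$ with probability $w_j/W$ and accepts it with probability $v_j^2/w_j$. If $j$ is accepted, we run step 1 and set $X_I\coloneqq WY_{I,j}/v_j$. Otherwise $X_I\coloneqq0$. Let $E_I$ be the mean of $X_I$ over $\lceil sW\rceil$ independent trials. If more than $2(s+1)/\beta$ trials are accepted, we stop and return zeros. This gives the stated cost for every $v$.

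3. Now let $\|v\|\le1$. A trial accepts a given $j$ with probability $v_j^2/W$. The expected number of accepted trials is thus at most $s+1$, and we stop with probability at most $\beta/2$. It remains to analyze the procedure without stopping. We have
\[
 \EE X_I=v^T\Kt_Iv,\qquad\EE X_I^2\le W\sum_j\EE Y_{I,j}^2=W\Bigl(\|\Kt_Iv\|^2+\sum_j\Var Y_{I,j}\Bigr).
\]
Since $q\le N$, the parameters \eqref{eq:par} satisfy $qD\eta\le\tau/2$. The intervals are disjoint, so $\sum_I\|K_Iv\|^2\le1$, and \eqref{eq:Kt} gives $\sum_I\|\Kt_Iv\|^2\le2+2qD^2\eta^2\le3$. Each $Y_{I,j}$ contains at most $rD$ random terms, and therefore
\[
 \sum_I\sum_j\Var Y_{I,j}\le rD\sum_{I,J,i}\|f^{I,J,i}\|^2\,\Var c^{I,J,i}\le\frac{qr^2D}{t}\sum_J\|v_{J'}\|^2\le1 .
\]
It follows that $\sum_I\Var E_I\le4/s$. By the Cauchy--Schwarz inequality,
\[
 \EE\sum_I\bigl|E_I-v^T\Kt_Iv\bigr|\le2\sqrt{q/s}\le\tau\beta/4 .
\]
So this sum exceeds $\tau/2$ with probability at most $\beta/2$. Replacing $v^T\Kt_Iv$ by $v^TK_Iv=\|(U^Tv)_I\|^2$ changes it by at most $qD\eta\le\tau/2$.
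\end{proof}

\section{The Sparse Fast Polynomial Transform}\label{sec:alg}

\subsection{Detecting the Support Cells}\label{sec:detect}

Let $e\in\RR^N$ be the transform of the current error. Theorem \ref{thm:energy} cannot be applied to $e$ directly, because $\|e\|$ is unknown and $e$ may have very large entries. We therefore guess the norm and delete the large entries. Admissibility will guarantee that enough of the block part survives. The \emph{detection procedure} consists of the following steps.
\begin{enumerate}
\item[1)] Draw $\lceil W\ln(1/\beta)\rceil$ independent indices $j$ with probabilities $w_j/W$. Let $\mu$ be the largest of the values $|e_j|$. If $\mu=0$, return $\emptyset$.
\item[2)] For each $\rho=2^i\mu$ with $0\le i\le\lceil\log_2(\sqrt N/\gamma)\rceil$ consider the vector $v$ given by
\[
 v_j\coloneqq\begin{cases}e_j/\rho,&e_j^2\le\rho^2w_j,\\0,&\text{else,}\end{cases}
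\]
and perform the following search. On level $D$ retain $[N]$. For $h=D-1,\dots,0$ apply Theorem \ref{thm:energy} to the dyadic intervals of level $h$ inside the intervals retained on level $h+1$. Retain the $q_0\coloneqq\lceil4b/\tau\rceil$ intervals with the largest $E_I$, or all of them if there are fewer.
\item[3)] Return the union $L'$ of the cells retained on level $0$, over all $\rho$.
\end{enumerate}

\begin{thm}\label{thm:detect}
The detection procedure reads $\Ot(bW)$ entries of $e$, needs $\Ot(b^2W)$ further operations and returns $\Ot(b)$ cells. Let $z\coloneqq U^Te\ne0$, and assume that
\begin{equation}\label{eq:active}
 \|z_H\|\ge(\theta+\gamma)\|z\|
\end{equation}
for some $(b,m)$-set $H$. Then $\|z_{L'}\|\ge\kappa\|z\|$ with probability at least $1-(D+1)\beta$.
\end{thm}
\begin{proof}
Theorem \ref{thm:energy} is applied $\Ot(1)$ times with $q\le2q_0=\Ot(b)$. Since $b=\Ot(W)$, the cost is as stated.

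1. Let $B_0\coloneqq\{j:|e_j|\ge\gamma\|e\|/\sqrt N\}$, so that $\|e-e_{B_0}\|<\gamma\|e\|$. If $w(B_0)\le1$, then \eqref{eq:adm} gives $\|z_H\|<(\theta+\gamma)\|e\|$, contrary to \eqref{eq:active}. Hence $w(B_0)>1$, and step 1) hits $B_0$ with probability at least $1-\beta$. In that case $\mu\le\|e\|\le\mu\sqrt N/\gamma$, so one of the values $\rho$ satisfies $\|e\|\le\rho\le2\|e\|$.

We fix this $\rho$. Then $\|v\|\le1$. With probability at least $1-D\beta$ all $D$ applications of Theorem \ref{thm:energy} in its search succeed, which we assume from now on. Set $u\coloneqq U^Tv$.

2. The set $B\coloneqq\{j:e_j^2>\rho^2w_j\}$ of deleted entries has $w(B)\le\|e\|^2/\rho^2\le1$. By \eqref{eq:adm} and \eqref{eq:active},
\[
 \rho\,\langle u,z_H\rangle=\langle e-e_B,Uz_H\rangle\ge\|z_H\|^2-\theta\|e\|\,\|z_H\|\ge\gamma\|e\|\,\|z_H\| .
\]
Thus $\langle u,z_H\rangle\ge\frac\gamma2\|z_H\|$.

3. On each level we have $\sum_I|E_I|\le1+\tau\le2$, so every discarded interval has $E_I\le2/q_0$. At most $2b$ discarded intervals meet $H$. The total energy of $u$ on them is therefore at most $4b/q_0+\tau\le2\tau$. Summing over the levels, we find $\|u_{H\setminus L'}\|^2\le2D\tau=\gamma^2/16$. Together with step 2 and $\|u\|\le1$ this yields
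\[
 \|z_{L'}\|\ge\langle u,z_{H\cap L'}\rangle\ge\frac\gamma2\|z_H\|-\frac\gamma4\|z_H\|\ge\frac{\gamma^2}4\|z\|=\kappa\|z\| .\qedhere
\]
\end{proof}

\subsection{The Complete Algorithm}

Algorithm \ref{alg:main} alternates between enlarging the list of cells and correcting the entries on all listed cells. The residual $e$ is never formed. Its entries are computed on demand by Theorem \ref{thm:butterfly} i). Every step uses fresh random numbers.

\begin{algorithm}
\caption{Sparse Fast Polynomial Transform for Vectors with Block Support}\label{alg:main}
\begin{algorithmic}[1]
\Require Access to $y=Ux$, the numbers $b,m,C,\eps,\delta$, a $C$-admissible $w$, and the tables of Section \ref{sec:proc}.
\State $\xt\gets0$, $L\gets\emptyset$
\For{$i$ from $1$ to $R$}
\State Let $e$ denote $y-\Ut\xt$.
\State $L\gets L\cup L'$, where $L'$ is the result of the detection procedure for $e$.
\State $\xt\gets\xt+a$, where $a$ is computed from $e$ and $L$ by Lemma \ref{lem:estimate}.
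\EndFor
\Ensure $\xt$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Let $U$ be a polynomial transform, $w$ be $C$-admissible, $0<\eps\le1$ and $0<\delta\le1/2$. For every $x\in\RR^N$, the output of Algorithm \ref{alg:main} satisfies
\[
 \|x-\xt\|\le(1+\eps)C\sigma(x)+\delta\|x\|
\]
with probability at least $2/3$. The algorithm uses $\Ot(bW)$ samples and $\Ot(b^2W)$ operations. Its tables have size $\Ot(N^2/m)$ and are obtained from $U$ and $w$ by $N^{\OO(1)}\Ot(1)$ arithmetic operations and singular value decompositions.
\end{thm}
\begin{proof}
1. The claim about the tables is clear from their construction. The set $L$ always consists of $\Ot(b)$ cells. After $\Ot(bm)$ operations per iteration, an entry of $e$ therefore costs one sample and $\Ot(b)$ operations. The cost bounds now follow from Theorem \ref{thm:detect}, Lemma \ref{lem:estimate} and $bm=\Ot(W)$. With probability at least $1-R(D+2)\beta=2/3$ the conclusions of these two results hold in all iterations, which we assume.

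2. Let $H$ attain the minimum in $\sigma(x)$, and set $E_0\coloneqq(1+\eps/2)C\sigma(x)+\delta\|x\|/2$. Consider one iteration. Let $L$ and $d\coloneqq x-\xt$ refer to its beginning, and $L^+$ and $d^+$ to its end. Put $E\coloneqq\max\{\|d\|,E_0\}$ and $z\coloneqq U^Te$. Since $\|\xt\|\le\|x\|+\|d\|\le3E/\delta$, we have
\begin{equation}\label{eq:zd}
 \|z-d\|=\|(U-\Ut)\xt\|\le\zeta E .
\end{equation}
From $d^+=(z-z_{L^+})+(z_{L^+}-a)+(d-z)$ and $\|z\|\le(1+\zeta)E$ we obtain
\begin{equation}\label{eq:step}
 \|d^+\|\le\|z-z_{L^+}\|+3\zeta E .
\end{equation}
In particular, $\|d^+\|\le(1+4\zeta)E_0$ if $\|d\|\le E_0$.

3. Now let $\|d\|>E_0$. Then $E=\|d\|$, and \eqref{eq:zd} gives $z\ne0$ and $E\le(1+2\zeta)\|z\|$. We claim that $\|z_{L^+}\|\ge\kappa\|z\|$. This is clear if $\|z_L\|\ge\kappa\|z\|$, so assume the opposite. Outside $L$ we have $d=x$. Moreover, $\sigma(x)\le(1-\eps/3)E/C$ by the definition of $E_0$. Hence
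\[
 \|z-z_H\|\le\|z_L\|+\sigma(x)+\zeta E\le\Bigl(\kappa+\frac{1-\eps/3}{C}+4\zeta\Bigr)\|z\|\le\frac{1-\eps/4}{C}\,\|z\|,
\]
where we used $\kappa+4\zeta\le2\kappa\le\eps/(12C)$. It follows that $\|z_H\|^2/\|z\|^2\ge\theta^2+2\gamma$. As $\|z_H\|/\|z\|+\theta\le2$, this implies \eqref{eq:active}, and Theorem \ref{thm:detect} proves the claim.

Consequently $\|z-z_{L^+}\|\le(1-\kappa^2/2)\|z\|\le(1-8\zeta)(1+\zeta)E$. By \eqref{eq:step} we get $\|d^+\|\le(1-4\zeta)\|d\|$.

4. Steps 2 and 3 show that $\|d^+\|\le\max\{(1-4\zeta)\|d\|,(1+4\zeta)E_0\}$ in every iteration. Initially $d=x$, so after $R$ iterations the error is at most $\max\{\delta\|x\|,(1+4\zeta)E_0\}$. Since $4\zeta\le\eps/4$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:necessary} provides a $\frac C{1-\delta}$-admissible $w$ with $W\le4S^*$. We apply Theorem \ref{thm:alg} with this constant and with $\eps/4$ in place of $\eps$. The error bound follows from $(1+\eps/4)/(1-\delta)\le1+\eps$. Lemma \ref{lem:dim} gives $bm=\Ot(S^*)$.
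\end{proof}

\section{Results for the Classical Transforms}\label{sec:classical}

We now construct admissible vectors explicitly. Throughout, $0<\eps\le1$ and $0<\delta\le1/2$. For the upper bounds we apply Theorem \ref{thm:alg} with the constant $1+\eps/3$ and with $\eps/3$ in place of $\eps$. Then $\theta^2\ge\eps/4$, and \eqref{eq:goal} holds with $C=1+\eps$. Implied constants may depend on the fixed parameters of the polynomial family.

\subsection{Jacobi and Karhunen--Lo\`eve Transforms}

\begin{thm}\label{thm:jacobi}
Let $Q$ belong to the Jacobi polynomials with fixed parameters $\alpha_1,\alpha_2\ge-1/2$, or let $Q$ be the eigenvector matrix of $(\varrho^{|i-j|})_{i,j=0}^{N-1}$ with $0<\varrho<1$. For $U\in\{Q,Q^T\}$, the bound \eqref{eq:goal} with $C=1+\eps$ is achieved with probability at least $2/3$ using $\Ot(b^2m)$ samples and $\Ot(b^3m)$ operations after precomputation. Here $\Delta=\OO(N^3)$.
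\end{thm}
\begin{proof}
By Lemma \ref{lem:sufficient} i) it suffices to show $Q_{n,l}^2\lesssim1/N$ and to bound $\Delta$.

In the Jacobi case let $\phi(t)\coloneqq(1-t)^{\alpha_1+1/2}(1+t)^{\alpha_2+1/2}$. Then $\phi(t)p_n(t)^2\lesssim1$ uniformly in $n$ and $t\in[-1,1]$ by \cite{NEM}. Further, $\omega_l\asymp\phi(\lambda_l)/N$, and consecutive angles $\arccos\lambda_l$ have distance $\asymp1/N$, see \cite{Nev}. Hence $Q_{n,l}^2\lesssim1/N$ and $\Delta=\OO(N^2)$.

The inverse of $(\varrho^{|i-j|})$ is $\bigl((1+\varrho^2)\mathrm{Id}-\varrho T\bigr)/(1-\varrho^2)$, where $T$ has off-diagonal entries $1$ and diagonal $(\varrho,0,\dots,0,\varrho)$. Its normalized eigenvectors are sampled sines with amplitude at most $\sqrt{2/N}$, see \cite{RD}. The eigenvalues of $T$ increase with $\varrho$. Comparing with $\varrho=0$ and $\varrho=1$ gives $2\cos\frac{(l+1)\pi}{N+1}\le\lambda_l\le2\cos\frac{l\pi}N$, and so $\Delta=\OO(N^3)$.
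\end{proof}

For $b=1$ the runtime $\Ot(m)$ is optimal up to the hidden factors, by Lemmas \ref{lem:necessary} and \ref{lem:dim}. For $m=1$ and $U=Q$ we obtain the sparse Jacobi transform of \cite{GGRRW} without the separation condition.

\subsection{Hermite and Laguerre Transforms}

In the Hermite case let $\psi_n(\xi)\coloneqq e^{-\xi^2/2}p_n(\xi)$ and $\nu_n\coloneqq2n+1$. In the Laguerre case, with fixed parameter $\alpha\ge0$, let $\psi_n(\xi)\coloneqq\sqrt2\,\xi^{\alpha+1/2}e^{-\xi^2/2}p_n(\xi^2)$ for $\xi>0$ and $\nu_n\coloneqq4n+2\alpha+2$. Let $\xi_l$ be the zeros of $\psi_N$, so that $\lambda_l=\xi_l$ or $\lambda_l=\xi_l^2$, respectively. With $\Psi_n\coloneqq\sum_{i<n}\psi_i^2$ we have
\[
 Q_{n,l}^2=\psi_n(\xi_l)^2/\Psi_N(\xi_l).
\]
We use two known estimates. By the bounds tabulated in \cite{AW}, there is a constant $c>0$ such that for all $n$ and $\xi$
\begin{equation}\label{eq:AW}
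 \psi_n(\xi)^4\lesssim\frac{\exp\bigl(-c\,(\xi^2-\nu_n)_+^{3/2}/|\xi|\bigr)}{|\xi^2-\nu_n|+\nu_n^{1/3}},
\end{equation}
where the numerator is $1$ for $\xi^2\le\nu_n$. By the estimates for Christoffel functions in \cite{LL1,LL2},
\begin{equation}\label{eq:LL}
 \Psi_n(\xi)\asymp\bigl(\nu_n-\xi^2+n^{1/3}\bigr)^{1/2}
\end{equation}
for $n\ge1$ and $\xi^2\le\nu_n$, where in the Laguerre case we also require $\xi^2\ge1/n$.

We further need the following classical facts, see \cite{Sz}. The zeros satisfy $\xi_l^2<\nu_N$, and $\xi_l^2\ge1/N$ in the Laguerre case. The function $\psi_N$ solves
\begin{equation}\label{eq:ode}
 \psi''+\Bigl(\nu_N-\xi^2+\frac{1/4-\alpha^2}{\xi^2}\Bigr)\psi=0,
\end{equation}
where the last fraction is omitted in the Hermite case.

\begin{thm}\label{thm:hermite}
Let $Q$ belong to the Hermite polynomials or to the Laguerre polynomials with fixed $\alpha\ge0$. Then $\Delta=\OO(N^2)$, and the following holds.
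\begin{enumerate}
\item[i)] For $U\in\{Q,Q^T\}$, the bound \eqref{eq:goal} with $C=1+\eps$ is achieved with probability at least $2/3$ using $\Ot(b^3m^2)$ samples and $\Ot(b^4m^2)$ operations after precomputation.
\item[ii)] For $m\le N^{1/3}$ and any $C\ge1$ we have $S^*(Q,1,m,C,\delta)\gtrsim m^2/\log^4(CN)$.
\end{enumerate}
\end{thm}
\begin{proof}
1. Set $A_l\coloneqq\nu_N-\xi_l^2+N^{1/3}$. Then $Q_{n,l}^4\lesssim\psi_n(\xi_l)^4/A_l$ by \eqref{eq:LL}. If $\xi_l\ge0$, the coefficient in \eqref{eq:ode} is at most $2A_l$ for $\xi\ge\xi_l$. By Sturm's comparison theorem, the intervals
\[
 Z_l\coloneqq\bigl[\xi_l,\ \xi_l+A_l^{-1/2}\bigr],\qquad\xi_l\ge0,
\]
are pairwise disjoint. The same theorem shows that all zeros have mutual distance $\gtrsim N^{-1/2}$, which gives $\Delta=\OO(N^2)$. For i) we verify the hypothesis of Lemma \ref{lem:sufficient} ii) with $M=\OO(\log N)$.

2. Let $U=Q$ and $\pi_n\coloneqq1/(N-n)$, so that $\sum_n\pi_n\lesssim\log N$. Fix $l$ and write $d_n\coloneqq\xi_l^2-\nu_n$. These numbers form an arithmetic progression with step $2$ or $4$, and $N-n\le\nu_N-\nu_n\le A_l+(d_n)_+$. By \eqref{eq:AW},
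\[
 \sum_n\frac{Q_{n,l}^4}{\pi_n}\lesssim\sum_n\frac1{|d_n|+1}+\frac1{A_l}\sum_{d_n>0}\exp\Bigl(-\frac{c\,d_n^{3/2}}{\sqrt{\nu_N}}\Bigr)\lesssim\log N+\frac{N^{1/3}}{A_l}\lesssim\log N .
\]

3. Let $U=Q^T$ and $\pi_l\coloneqq A_l^{-1/2}/(1+|\xi_l|)$. By symmetry it suffices to sum over $\xi_l\ge0$. We have $\pi_l\lesssim\int_{Z_l}(1+\xi)^{-1}d\xi$, so $\sum_l\pi_l\lesssim\log N$. Fix $n$ and set
\[
 F(\xi)\coloneqq\frac{1+\xi}{|\xi^2-\nu_n|+\nu_n^{1/3}} .
\]
By \eqref{eq:AW}, $Q_{n,l}^4/\pi_l\lesssim A_l^{-1/2}F(\xi_l)$. Since $\xi_l\lesssim\sqrt N$, every $\xi\in Z_l$ satisfies
\[
 0\le\xi^2-\xi_l^2\le2\xi_lN^{-1/6}+1\lesssim\xi_l^{2/3}+1\lesssim|\xi_l^2-\nu_n|+\nu_n^{1/3},
\]
and therefore $F(\xi_l)\lesssim F(\xi)$. Hence $\sum_lQ_{n,l}^4/\pi_l\lesssim\int_0^{\sqrt{\nu_N}+1}F(\xi)\,d\xi\lesssim\log N$. This proves i).

4. For ii) we may assume that $N$ is large. Lemma \ref{lem:necessary} gives a $2C$-admissible $w$ with $W\le4S^*$. Take $\eta\coloneqq1/(2C\sqrt N)$ in \eqref{eq:r}, so that $r\lesssim\log^2(CN)$. Let $h\coloneqq\lceil c_1Nr^2/m^2\rceil$ with a large constant $c_1$, and note that $h\ge c_1N^{1/3}$. If $h>N/4$, then $m^2\lesssim r^2$ and there is nothing to prove.

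Otherwise let $k\in[N/4,N/2]$ be an integer. By \eqref{eq:ode} and Sturm's theorem, consecutive values $\xi_l^2$ in $[\nu_N/8,3\nu_N/4]$ differ by $\OO(1)$. So there is an interval $I$ of $m$ indices $l$ with $0\le\nu_k-\xi_l^2\lesssim m\le N^{1/3}$. For these $l$, \eqref{eq:LL} gives $\Psi_k(\xi_l)\lesssim N^{1/6}$, $\Psi_{k+h}(\xi_l)\gtrsim\sqrt h$ and $\Psi_N(\xi_l)\lesssim\sqrt N$. For $J\coloneqq\{k,\dots,k+h-1\}$ and large $c_1$ we obtain
\[
 \|Q_{J,I}\|_F^2=\sum_{l\in I}\frac{\Psi_{k+h}(\xi_l)-\Psi_k(\xi_l)}{\Psi_N(\xi_l)}\gtrsim m\sqrt{h/N}\ge\sqrt{c_1}\,r ,
\]
with an implied constant independent of $c_1$. If $c_1$ is large enough, the left-hand side exceeds $r+1$. Then $w(J)>1$ by \eqref{eq:adm} and Lemma \ref{lem:blocks} iii). There are $\gtrsim N/h$ disjoint intervals $J$ of this kind, and so $W\gtrsim m^2/r^2$.
\end{proof}

\begin{rem}
Our bounds are asymptotic. The logarithmic factors have not been optimized, and we have not implemented the algorithm. Unlike the method of \cite{BP1}, it is randomized and takes $m$ as an input. We do not know whether the factor $b$ in the number of samples or the dependence on $\log\Delta$ can be removed from Theorem \ref{thm:main}.
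\end{rem}

\end{document}
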